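# Random density matrices: Limiting Bures distance to the states with positive partial transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-square Bures distance between a random density matrix and a fixed reference state is known exactly. We determine how far it can be lowered when the reference is chosen optimally among separable states, or among states with positive partial transpose (PPT). We treat unitarily invariant ensembles whose rescaled spectrum has a compactly supported limit of mean one, as both local dimensions diverge. Separable states give no improvement over the maximally mixed state. For PPT states the limit is the value of a convex program in two free variables, in which the PPT condition becomes one explicit scalar inequality. For $n$-dimensional states induced by an $m$-dimensional environment, with $n/m\to c$, the limit vanishes exactly when $c\le1/4$ and behaves as $\frac{128}{105\pi}(c-1/4)^{7/2}$ just above this point. For $c=1$ it lies between $0.0129$ and $0.0150$, against $0.3023$ for separable states. The proof identifies the joint limit of arbitrarily nested products and partial transposes of a Gaussian matrix.

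## I. Introduction

A standard way to quantify entanglement is through the distance of a state from a set of unentangled states [1]. The Bures distance is well suited to this purpose, since it contracts under quantum operations. It is given in terms of the fidelity $\mathcal F$ by
$$d_B^2(\rho,\sigma)=2-2\sqrt{\mathcal F(\rho,\sigma)},\qquad \sqrt{\mathcal F(\rho,\sigma)}=\operatorname{tr}\big|\sqrt\rho\sqrt\sigma\big|. \tag{1}$$
The usual reference sets are the separable states, Sep, and the larger set PPT of states $\sigma$ whose partial transpose $\sigma^\Gamma$ is positive semidefinite [2].

Laha, Aggarwal and Kumar [3] computed the mean of $d_B^2(\rho,\sigma)$ for an induced random state $\rho$ and any fixed $\sigma$. This extended Refs. [4,5], and the variance followed in Ref. [6]. By concavity and unitary invariance, the best fixed reference is the maximally mixed state. For the Hilbert–Schmidt measure it gives $2-16/(3\pi)\approx0.3023$ in large dimension. We ask how far this value can be improved when $\sigma$ may depend on $\rho$ but must lie in Sep or in PPT.

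For Sep, the answer follows from concentration over product states, as in Refs. [7,8]. For PPT, earlier work largely concerns the spectrum of $\rho^\Gamma$. Aubrun [9] proved that it is asymptotically semicircular, and located the PPT threshold at an environment four times as large as the system. Freeness of partial transposes was studied in Refs. [10,11], and moment-based PPT criteria in Ref. [12]. Ouyang and Kudler-Flam [13] used the twice-transposed matrix $|\rho^\Gamma|^\Gamma$ to relate the exact PPT entanglement cost of random states to their negativity. These results do not give the nearest PPT state, which must obey two incompatible positivity constraints. We know of no earlier determination of the limiting distance beyond the threshold.

Here we obtain this limit by proving matching upper and lower bounds. The mechanism is that, in large dimension, partial transposition exchanges the linear and nonlinear parts of a function of semicircular variables. A similar exchange for Haar rotations underlies vector approximate message passing [14]. That analogy and the conic kinematic formula [15] suggested the answer, and our tree expansion is in the spirit of Ref. [16]. The proofs use no results from these three works.

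Section II states and derives the limits. Section III draws explicit consequences, including the mean width of PPT, and Sec. IV concludes. Three technical arguments are given in the Appendices.

## II. Mean-square Bures distance to separable and PPT states

### A. Setting and statement

Let $\rho$ be a random state on $\mathbb C^{n_1}\otimes\mathbb C^{n_2}$ and put $n=n_1n_2$. All limits are taken as $\min(n_1,n_2)\to\infty$. We assume that

* the law of $\rho$ is invariant under conjugation by $U(n)$;
* the empirical spectral measure of $n\rho$ converges weakly, in probability, to a compactly supported law $\mu$ of mean one.

For states induced by an $m$-dimensional environment with $n/m\to c\in(0,\infty)$, $\mu$ is the Marchenko–Pastur law of mean $1$ and variance $c$.

In a von Neumann algebra with tracial state $\tau$, write $\|x\|^2=\tau(x^*x)$, and write $\|x\|_\infty$ for the operator norm. For positive $w,\sigma$, let $\varphi(w,\sigma)=\tau|w^{1/2}\sigma^{1/2}|$. With $\tau_n=n^{-1}\operatorname{tr}$, we have $\varphi(n\rho,n\sigma)=\sqrt{\mathcal F(\rho,\sigma)}$. We use three standard facts [17]:
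$$2\varphi(w,\sigma)=\inf_{T}\big[\tau(wT^{-1})+\tau(\sigma T)\big], \tag{2}$$
$$\varphi(w,\sigma)=\max\{\operatorname{Re}\tau(\zeta^*\xi):\ \zeta\zeta^*=w,\ \xi\xi^*=\sigma\}, \tag{3}$$
$$|\varphi(w,\sigma)-\varphi(w,\sigma')|^2\le\tau(w)\,\tau|\sigma-\sigma'|. \tag{4}$$
In Eq. (2), $T$ ranges over bounded positive invertible elements.

Let $S$ be a standard semicircular variable, with spectrum $[-2,2]$. For $b\ge0$ define
$$A(b)=\min\{\|Y\|:\ Y=Y(S)\text{ real},\ Y\perp1,S,\ \ 1+bS+Y\ge0\}. \tag{5}$$
This function is convex and nondecreasing. It vanishes exactly on $[0,1/2]$ and is infinite for $b\ge2$. Appendix C shows that its graph in between is
$$b=\lambda+\frac{m_2}{m_1},\qquad A(b)^2=\frac{m_2}{m_1^2}-1-b^2,\qquad m_k=\tau\big[(S-\lambda)_+^k\big], \tag{6}$$
where $-2<\lambda<2$.

Now let $w$ have law $\mu$ and be free from $S$. Inside the self-adjoint part of $L^2(W^*(w,S))$, consider the convex set
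$$\mathcal Q=\{\sigma=1+aS+Y\ge0:\ \ Y\perp1,S,\ \ A(\|Y\|)\le a\}, \tag{7}$$
and put $\Phi(\mu)=\sup_{\sigma\in\mathcal Q}\varphi(w,\sigma)$.

**Theorem.** *Under the above assumptions, in probability and in mean,*
$$\min_{\sigma\in\mathrm{Sep}}d_B^2(\rho,\sigma)\to2-2\int\sqrt x\,d\mu(x), \tag{8}$$
$$\min_{\sigma\in\mathrm{PPT}}d_B^2(\rho,\sigma)\to2-2\Phi(\mu). \tag{9}$$

The distances are bounded, so it suffices to prove convergence in probability. Limits of random quantities below are meant in this sense.

### B. Partial transposition in the limit

Matrices on $\mathbb C^{n_1}\otimes\mathbb C^{n_2}$ carry two associative products,
$$X\cdot_1Y=XY,\qquad X\cdot_2Y=(X^\Gamma Y^\Gamma)^\Gamma .$$
They have the same unit, adjoint and trace. We describe the limit of everything they generate from one GUE matrix $G$, normalized by $\mathbb E\,\tau_n(G^2)=1$.

Define *words* recursively from an atom $g$. A *1-letter* is $g$ or a word of type 2. A *2-letter* is $g$ or a word of type 1. A word of *type $i$* is a string $(t_1,\dots,t_r)$ of $r\ge2$ $i$-letters, marked with the label $i$. Mirror images are given by $g^*=g$ and $(t_1,\dots,t_r)^*=(t_r^*,\dots,t_1^*)$, with the type unchanged.

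Let $\mathcal A$ be the complex vector space with orthonormal basis consisting of $1$, $g$ and all words of both types. Let $\tau(x)$ be the coefficient of $1$ in $x$.

Fix $i$. We identify the empty string with $1$ and a one-letter string with its letter. The basis of $\mathcal A$ is then exactly the set of finite strings of $i$-letters. The completion of $\mathcal A$ is therefore a full Fock space in two different ways.

In the $i$th Fock space, represent a letter $t$ by $\ell(t)+\ell(t^*)^\dagger$, where $\ell$ is the left creation operator. Represent longer strings by the Wick products
$$(t_1,\dots,t_r)=t_1\cdot_i(t_2,\dots,t_r)-\delta_{t_1^*,t_2}\,(t_3,\dots,t_r). \tag{10}$$
This is the standard construction of a semicircular system [18]. It makes $(\mathcal A,\cdot_i)$ the free algebra on the $i$-letters, with mirror image as adjoint and $\tau$ as trace. Let $M_i$ be the von Neumann algebra it generates. A self-adjoint $z$ in the closed span of the $i$-letters is semicircular in $M_i$, with $\|z\|_\infty=2\|z\|$. Orthogonal elements of this kind are free.

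Thus $L^2(M_1)$ and $L^2(M_2)$ have the same self-adjoint part,
$$\mathcal K=\mathbb R1\oplus\mathbb Rg\oplus\mathcal K_1\oplus\mathcal K_2, \tag{11}$$
where $\mathcal K_i$ comes from the words of type $i$. Elements of $\mathbb Rg\oplus\mathcal K_2$ are semicircular in $M_1$, and elements of $\mathbb Rg\oplus\mathcal K_1$ are semicircular in $M_2$.

Replacing $g$ by $G$ in the recursion (10) assigns a random matrix $X$ to every $x\in\mathcal A$. By construction, $x\mapsto X$ preserves adjoints and both products. The next two lemmas, proved in Appendices A and B, control its limit.

**Lemma 1.** *For every $x\in\mathcal A$, $\mathbb E\,\tau_n(X)\to\tau(x)$.*

**Lemma 2.** *Let $x\in\mathcal A$ be self-adjoint, and let $\chi$ be a smooth real Lipschitz function.*

*(a) The norms $\|X\|_\infty$ and $\|X^\Gamma\|_\infty$ have bounded moments of every order, and $\tau_n(X)\to\tau(x)$.*

*(b) With $\chi(x)$ computed in $M_1$, $\ \max_{\sigma\in\mathrm{Sep}}|\operatorname{tr}(\chi(X)\sigma)-\tau(\chi(x))|\to0$.*

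*(c) If $\chi$ vanishes near the spectrum of $x$ in $M_1$, then $\|\chi(X)^\Gamma\|_\infty\to0$. If it vanishes near the spectrum of $x$ in $M_2$, then $\|\chi(X^\Gamma)^\Gamma\|_\infty\to0$.*

Part (c) lets us remove outlying eigenvalues on one side at negligible cost on the other.

Let $C_i\subset\mathcal K$ be the positive cone of $L^2(M_i)$. It is self-dual, and $\mathcal A\cap C_i$ is dense in it. The limiting PPT set is
$$\mathcal P=\{\sigma\in C_1\cap C_2:\ \tau(\sigma)=1\}.$$
Write $\sigma\in\mathcal P$ as
$$\sigma=1+y+z,\qquad y\in\mathcal K_2,\quad z\in\mathbb Rg\oplus\mathcal K_1. \tag{12}$$
Positivity in $M_1$ gives $\|y\|^2=\tau(y\sigma)\le2\|y\|$. Positivity in $M_2$ similarly gives $\|z\|\le2$. Hence $\mathcal P$ is bounded, and so weakly compact.

**Lemma 3.** *(a) The set $\mathcal A\cap C_1\cap C_2$ is dense in $C_1\cap C_2$.*

*(b) Suppose $x\in\mathcal A$ is self-adjoint and $\tau(x\sigma)\ge0$ for all $\sigma\in\mathcal P$. Then for every $\epsilon>0$ we have $x+\epsilon=B_1+B_2$ with $B_i\in\mathcal A\cap C_i$.*

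*Proof.* (a) Changing the sign of every 1-letter defines a trace-preserving automorphism $\theta$ of $M_1$. For $p\in\mathcal A\cap C_1$, the element $p+\theta p-2\tau(p)$ contains only strings of positive even length, so it lies in $\mathcal K_1$. It is therefore semicircular in $M_2$, with operator norm at most $4\|p\|$. Consequently $\tilde p=p+\theta p+4\|p\|$ satisfies
$$\tilde p-p\in C_1,\qquad\tilde p\in C_1\cap C_2,\qquad\|\tilde p\|\le6\|p\|.$$
The same construction works with the indices exchanged.

Given $\sigma\in C_1\cap C_2$, choose a self-adjoint $x\in\mathcal A$ with $\|x-\sigma\|\le\epsilon$. Its negative part in $M_i$ has norm at most $\epsilon$. By Weierstrass's theorem, that negative part is dominated by a polynomial $p_i$ in $x$, formed with $\cdot_i$, such that $\|p_i\|\le2\epsilon$. Then $x+\tilde p_1+\tilde p_2$ lies in both cones and is within $25\epsilon$ of $\sigma$.

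(b) The cone dual to $C_1\cap C_2$ is the closure of $C_1+C_2$. Thus $x=B_1'+B_2'+e$ with $B_i'\in\mathcal A\cap C_i$ and $\|e\|\le\epsilon/5$. Decompose $e=\tau(e)+y+z$ as in Eq. (12). Then $\tau(e)+y+3\epsilon/5\in C_1$ and $z+2\epsilon/5\in C_2$. ∎

### C. Return to finite matrices

Let $q$ be a bounded nondecreasing function carrying the semicircle law to $\mu$, and put $w=q(g)\in M_1$. By unitary invariance, we may couple $\rho$ and $G$ so that they have the same ordered eigenvectors. Convergence of the spectral measures and of their means then gives $\tau_n|n\rho-q(G)|\to0$.

By Lemma 2(a) and polynomial approximation, normalized traces of expressions built from $G$ and $X$ by products and continuous functions converge to their counterparts in $M_1$. Approximating $q$ in $L^1$ by continuous functions, and using Eq. (4), we get
$$\varphi(n\rho,X_+)\to\varphi(w,x_+),\qquad\tau_n(n\rho\,\psi(X))\to\tau(w\psi(x)) \tag{13}$$
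for bounded continuous $\psi$. Here and below, $\varphi$ is computed in $M_1$.

*Separable states:* Use $T=\chi(G)$ in Eq. (2), with $\chi$ smooth, Lipschitz, bounded, and bounded below by a positive constant. Lemma 2(b) gives
$$2\max_{\mathrm{Sep}}\sqrt{\mathcal F}\le\tau\big(w/\chi(g)\big)+\tau(\chi(g))+o(1).$$
Let $\chi$ approach $\sqrt{q+\epsilon}$, and then let $\epsilon\to0$. The bound becomes $2\tau(\sqrt w)$, which the maximally mixed state attains in the limit. This proves Eq. (8).

We next show that $\max_{\mathrm{PPT}}\sqrt{\mathcal F}$ converges to $\Phi_\infty=\sup_{\sigma\in\mathcal P}\varphi(w,\sigma)$.

*Construction of PPT states:* Take $x\in\mathcal A\cap\mathcal P$ and $\epsilon>0$. Choose a smooth Lipschitz $\chi\ge0$ that vanishes on $[-\epsilon/2,\infty)$ and satisfies $t+\chi(t)\ge-\epsilon$. Set
$$\tilde X=X+\chi(X)+\chi(X^\Gamma)^\Gamma+2\epsilon. \tag{14}$$
By Lemma 2(c), both $\tilde X$ and $\tilde X^\Gamma$ are positive with probability tending to one. Also $\tau_n|\tilde X-X_+|\le2\epsilon+o(1)$. By Eqs. (4) and (13), the PPT state $\tilde X/\operatorname{tr}\tilde X$ has root fidelity at least $\varphi(w,x)-O(\sqrt\epsilon)-o(1)$ with $\rho$. Lemma 3(a) now gives $\max_{\mathrm{PPT}}\sqrt{\mathcal F}\ge\Phi_\infty-o(1)$.

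*A bound for all PPT states:* The bracket in Eq. (2) is convex in $T$, and affine and weakly continuous in $\sigma$. Since $\mathcal P$ is weakly compact, Sion's minimax theorem [19] gives
$$2\Phi_\infty=\inf_T\Big[\tau(wT^{-1})+\max_{\sigma\in\mathcal P}\tau(T\sigma)\Big].$$
Any $T\ge\delta>0$ can be approximated in $\|\cdot\|$ by elements of $\mathcal A$ that are also at least $\delta$. Both terms are continuous under this approximation, so we may take $T\in\mathcal A$.

Apply Lemma 3(b) to $\max_{\mathcal P}\tau(T\sigma)-T$ and absorb $B_1$ into $T$. This can only decrease $\tau(wT^{-1})$. For every $\epsilon>0$, we obtain $T,B\in\mathcal A$, a scalar $h$ and some $\delta>0$ with
$$T-\delta\in C_1,\quad B\in C_2,\quad T+B=h,\quad\tau(wT^{-1})+h\le2\Phi_\infty+\epsilon. \tag{15}$$

Let $T_n,B_n$ be the corresponding matrices. Choose a smooth Lipschitz $\chi_0$, vanishing near $[\delta,\infty)$, with $t+\chi_0(t)\ge\delta/2$. Put $\tilde T=T_n+\chi_0(T_n)$. With $\chi$ as in Eq. (14), every PPT state $\sigma$ satisfies
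$$\begin{aligned}\operatorname{tr}(\tilde T\sigma)&=h-\operatorname{tr}(B_n^\Gamma\sigma^\Gamma)+\operatorname{tr}\big(\chi_0(T_n)^\Gamma\sigma^\Gamma\big)\\&\le h+\epsilon+\|\chi(B_n^\Gamma)^\Gamma\|_\infty+\|\chi_0(T_n)^\Gamma\|_\infty .\end{aligned} \tag{16}$$
The last two terms tend to zero by Lemma 2(c). Using $\tilde T$ in Eq. (2), together with Eq. (13), gives $\max_{\mathrm{PPT}}\sqrt{\mathcal F}\le\Phi_\infty+\epsilon+o(1)$.

### D. Reduction to a scalar constraint

It remains to prove $\Phi_\infty=\Phi(\mu)$. We need two properties of $A$.

First, let $z$ lie in the closed span of the $i$-letters, and let $y\perp1,z$. Taking the conditional expectation in $M_i$ onto the algebra generated by $z$ shows that
$$1+y+z\in C_i\quad\Longrightarrow\quad A(\|z\|)\le\|y\|. \tag{17}$$
Second,
$$A(b)\le a\ \text{ and }\ A(b')\le a'\quad\Longrightarrow\quad bb'\le1+aa'. \tag{18}$$
To see this, take the minimizers $Y,Y'$ in Eq. (5). The functions $1+bS+Y(S)$ and $1-b'S+Y'(-S)$ are nonnegative, and their inner product is at most $1-bb'+aa'$.

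*The inequality $\Phi_\infty\le\Phi(\mu)$:* Decompose $\sigma\in\mathcal P$ as in Eq. (12). Write $y=aS$, with $a\ge0$ and $S$ a unit vector of $\mathcal K_2$. In $M_1$, this $S$ is standard semicircular and free from $w$.

Let $E$ be the conditional expectation of $M_1$ onto $W^*(w,S)$. Then $E\sigma=1+aS+Ez\ge0$, with $Ez\perp1,S$. By Eq. (17) in $M_2$,
$$A(\|Ez\|)\le A(\|z\|)\le a,$$
so $E\sigma\in\mathcal Q$. Restricting $T$ in Eq. (2) to $W^*(w,S)$ shows that $\varphi(w,\sigma)\le\varphi(w,E\sigma)$.

*The inequality $\Phi(\mu)\le\Phi_\infty$:* Take $T,B,h$ from Eq. (15). Write $B=\beta(1+a'S+z)$, with $\beta,a'\ge0$, $S$ a unit vector of $\mathcal K_2$, and $z\in\mathbb Rg\oplus\mathcal K_1$. If $B=0$, take $a'=0$ and $z=0$. Equation (17) gives $A(\|z\|)\le a'$.

Realize $\mathcal Q$ inside $L^2(M_1)$ using this particular $S$. For any $\sigma=1+aS+Y\in\mathcal Q$, Eq. (18) gives
$$\tau(B\sigma)\ge\beta\big(1+aa'-\|Y\|\,\|z\|\big)\ge0.$$
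Hence $\tau(T\sigma)\le h$. Equations (2) and (15) then yield $2\varphi(w,\sigma)\le2\Phi_\infty+\epsilon$. This completes the proof of the theorem. ∎

## III. Explicit consequences

For induced states with $n/m\to c$, write $\Phi_c$ for $\Phi(\mu)$. The limiting mean-square distance to PPT is $D(c)=2-2\Phi_c$. In this case $\|w-1\|^2=c$.

We will use a family of trial states. Let $\sigma_0\ge0$ be a function of $w$ with mean one and variance $v$. For $0\le\eta\le\pi/4$, put $K=\cos\eta+S\sin\eta$ and $\sigma=K\sigma_0K$. Freeness gives
$$\tau(\sigma)=1,\qquad\tau(S\sigma)=\sin2\eta,\qquad\tau(\sigma^2)=1+\sin^22\eta+\sin^4\eta+v.$$
Taking $\xi=K\sigma_0^{1/2}$ in Eq. (3), we conclude that
$$A\Big(\sqrt{v+\sin^4\eta}\Big)\le\sin2\eta\quad\Longrightarrow\quad\Phi_c\ge\cos\eta\;\tau(\sqrt{w\sigma_0}). \tag{19}$$

*Near the PPT threshold:* We claim that $D(c)=0$ exactly when $c\le1/4$, and that
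$$D(c)\sim\frac{128}{105\pi}\Big(c-\frac14\Big)^{7/2}\qquad(c\downarrow1/4). \tag{20}$$

If $c\le1/4$, then $w\in\mathcal Q$, so $D(c)=0$. For $c>1/4$ we use the expansion from Appendix C,
$$A(b)^2\sim\frac{512}{105\pi}\Big(b-\frac12\Big)^{7/2}\qquad(b\downarrow1/2). \tag{21}$$
In Eq. (19), take $\sigma_0=w$ and $\sin2\eta=(1+\epsilon)A(\sqrt c)$. The hypothesis holds for $c$ near $1/4$, because $\sin^4\eta=O((c-1/4)^7)$. Hence $D(c)\le(1+o(1))A(\sqrt c)^2/4$.

For the lower bound, let $\sigma=1+aS+Y\in\mathcal Q$ and $d^2=2-2\varphi(w,\sigma)$. The optimizers in Eq. (3) satisfy $\|\xi-\zeta\|=d$. For bounded self-adjoint $H$, this gives
$$|\tau(H(\sigma-w))|\le d\Big(\sqrt{\tau(H^2\sigma)}+\sqrt{\tau(H^2w)}\Big)\le2d\|H\|_\infty.$$
The choices $H=S^2$ and $H=S$ give $a\le d(1+\sqrt{1+8d})$. The choice $H=w-1$ gives $\|Y\|\ge\sqrt c-Ld$, where $L=2\|w-1\|_\infty/\sqrt c$. Therefore
$$A\big((\sqrt c-Ld)_+\big)\le d\big(1+\sqrt{1+8d}\big).$$
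This forces $D(c)>0$ whenever $c>1/4$. Near the threshold, the upper bound shows that almost optimal $\sigma$ have $d=o(c-1/4)$. Thus $D(c)\ge(1-o(1))A(\sqrt c)^2/4$, and Eq. (20) follows.

*Small environment:* We claim that
$$\Phi_c^2\sim\frac{\kappa}{\sqrt c}\quad(c\to\infty),\qquad\kappa^2=\sup_{b:\,A(b)<2}\big[b^2-A(A(b))^2\big]. \tag{22}$$
Numerical evaluation of Eq. (6) gives $\kappa\approx1.30$. By Eq. (8), the corresponding fidelity with separable states is at most $1/c$.

Let $P$ be the support projection of $w$, so that $\tau(P)=1/c$ for $c>1$. For $\sigma=1+aS+Y\in\mathcal Q$, the Cauchy–Schwarz inequality gives
$$\varphi(w,\sigma)^2\le\tau(P\sigma)=1/c+\tau\big((P-1/c)Y\big).$$
Since $\sigma\ge0$, the projection of $Y$ onto functions of $S$ has norm at least $A(a)\ge A(A(\|Y\|))$. The rest of $Y$ thus has norm at most $\kappa$. By freeness, $P-1/c$ is orthogonal to all functions of $S$. Hence $\Phi_c^2\le1/c+\kappa/\sqrt c$.

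Conversely, take a nearly optimal $b$ in Eq. (22) and any $a$ slightly above $A(b)$. Let $\sigma_a=1+aS+Y_a$ be the minimizer defining $A(a)$, and set $\delta^2=(b^2-A(a)^2)/c$. For large $c$, the state $(1-\delta)\sigma_a+\delta w$ belongs to $\mathcal Q$. It dominates $\delta w$, so $\Phi_c^2\ge\delta$. This proves Eq. (22).

*Hilbert–Schmidt measure:* For $c=1$, we have
$$0.0129<D(1)<0.0150. \tag{23}$$
Evaluating Eq. (6) at $\lambda=-0.85$ and $\lambda=1$ gives $A(0.86)<0.19$ and $A(1.579)<1.932$.

For the upper bound, take $\sigma_0=w(15-w)^2/170$ and $\sin2\eta=0.19$. The moments of $w$ are the Catalan numbers. They give $\tau(\sigma_0)=1$, $v=0.73917\ldots$ and $\tau(\sqrt{w\sigma_0})=13/\sqrt{170}$. Since $v+\sin^4\eta<0.86^2$, Eq. (19) yields $\Phi_1^2>0.98506$.

For the lower bound, put $\beta=0.045$, $\alpha=1.579\beta$ and $s=1.932\beta$, and take
$$T=1+\alpha(w-1)-sS>3/4.$$
By Eq. (18), $\tau(T\sigma)\le1+\beta$ on $\mathcal Q$. Additivity of $R$-transforms [18] shows that $u=\tau(T^{-1})$ is the unique root in $(0,4/3)$ of
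$$\frac1u=1-\alpha+\frac{\alpha}{1+\alpha u}-s^2u,$$
namely $u\approx1.01258$. Semicircular integration by parts gives $\tau(ST^{-1})=su^2$. The identity $\tau(TT^{-1})=1$ then gives $\tau(wT^{-1})=u/(1+\alpha u)$. Optimizing the scale of $T$ in Eq. (2), we find
$$\Phi_1^2\le\frac{(1+\beta)u}{1+\alpha u}<0.98713.$$
These two bounds on $\Phi_1^2$ imply Eq. (23).

*Mean width:* The same argument gives a closed form for a linear objective:
$$\max_{\sigma\in\mathrm{PPT}}\operatorname{tr}(G\sigma)\to1. \tag{24}$$
The maximum over all states tends to $2$, so PPT has asymptotically half the mean width of the state space. The two widths were known to have the same order [8].

By Lemma 3 and the arguments of Eqs. (14) and (16), the limit in Eq. (24) equals $h_0=\max_{\mathcal P}\tau(g\sigma)$. Write $\sigma=1+tg+y_1+y_2$ with $y_i\in\mathcal K_i$. Equations (17) and (18) give
$$t^2+\|y_2\|^2\le1+\|y_1\|^2,\qquad t^2+\|y_1\|^2\le1+\|y_2\|^2.$$
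Adding them shows that $h_0\le1$.

If $h>h_0$, Lemma 3(b) gives $h-g=B_1+B_2$. Let $J$ be the isometry that exchanges the two types throughout each word, and hence exchanges $C_1$ and $C_2$. Then $B=(B_1+JB_2)/2$ lies in $C_1$ and satisfies $B+JB=h-g$. Thus $2B=h-g+y-Jy$ for some $y\in\mathcal K_2$. Equations (17) and (18) give $1+\|y\|^2\le h^2+\|y\|^2$, so $h\ge1$.

## IV. Summary and outlook

For the unitarily invariant ensembles considered here, and with both local dimensions large, we have found how far the fixed-reference Bures distance can be lowered. Among separable references, the maximally mixed state is already asymptotically optimal. Among PPT references, the optimum is given by Eq. (9). For Hilbert–Schmidt states it is smaller by a factor of more than twenty.

We have not found a closed form for $D(c)$ at general $c$, and our proof gives no convergence rate. Finite-size corrections, and the case in which one subsystem has fixed dimension, remain open. Lemmas 1–3 do not involve the fidelity, so they may also be useful for other convex entanglement measures.

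## Appendix A: Proof of Lemma 1

It suffices to show that $\mathbb E\,\tau_n(X_t)\to0$ for the matrix $X_t$ of a word $t$ of type 1 or 2. View $t$ as an ordered rooted tree whose leaves are atoms. Every internal vertex has at least two children, and types alternate along edges.

The leaves have two orders. The first is from left to right. The second is obtained by reversing the children of every vertex of type 2. Call a pairing of the leaves *admissible* if it is noncrossing in both orders.

*Wick expansion:* First omit the subtractions in Eq. (10). We have $(a\otimes b)\cdot_2(a'\otimes b')=aa'\otimes b'b$, so the resulting monomial multiplies the two tensor factors in the two leaf orders. The covariance of $G$ is the product of the covariances of GUE matrices of sizes $n_1$ and $n_2$. By the usual genus expansion [18], the expected normalized trace is
$$\sum_\pi n_1^{-2\gamma_1(\pi)}\,n_2^{-2\gamma_2(\pi)}. \tag{A1}$$
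Here $\pi$ runs over pairings, and $\gamma_j(\pi)\ge0$ vanishes exactly when $\pi$ is noncrossing in the $j$th order. The limit therefore counts admissible pairings.

A *mirror pair* consists of two adjacent sibling subtrees of the form $u,u^*$. Its leaves form an interval in both orders, and the reflection that matches them is noncrossing in both.

Unrolling Eq. (10) expresses $X_t$ as a sum over sets $\mathcal D$ of mirror pairs with disjoint leaves. Each term is $(-1)^{|\mathcal D|}$ times the monomial with those pairs deleted. Admissible pairings of that monomial correspond bijectively to admissible pairings of $t$ that act by reflection on every member of $\mathcal D$.

Let $\mathcal D(\pi)$ be the set of mirror pairs on which $\pi$ acts by reflection. Its members have disjoint leaves, because a leaf and its partner determine the two siblings. Hence
$$\lim\mathbb E\,\tau_n(X_t)=\sum_{\pi\ \mathrm{admissible}}\ \sum_{\mathcal D\subseteq\mathcal D(\pi)}(-1)^{|\mathcal D|}. \tag{A2}$$
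It remains to prove that $\mathcal D(\pi)$ is nonempty for every admissible $\pi$.

*Two plane drawings:* Form a multigraph on the internal vertices. Keep the tree edges between them, and for each pair of $\pi$ join the parents of the two leaves. Admissibility gives two plane drawings of this graph. Their cyclic orders agree at vertices of type 1 and are opposite at vertices of type 2.

In a plane drawing, three internally disjoint paths between two vertices have opposite cyclic orders at the two ends. Two vertices joined by three such paths must therefore have the same type.

It follows that the endpoints $v,v'$ of any tree edge $e$ are separated by a cut of at most two edges. Suppose otherwise, and delete $e$. Then $v$ and $v'$ remain connected and no bridge separates them. They are thus linked by a chain of blocks, none of which is a single edge, with junctions $v=v_0,v_1,\dots,v_k=v'$. Each consecutive pair $v_{j-1},v_j$ lies on a cycle in its block. The other blocks and $e$ supply a third, internally disjoint path. All the $v_j$ then have the same type, which contradicts alternation.

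*Induction:* We show $\mathcal D(\pi)\ne\emptyset$ by induction on the number of leaves.

If the graph has a loop, two sibling leaves are paired. Either they are adjacent, and we are done, or the children between them form a smaller word whose leaves are paired internally, and induction applies. If the graph has a bridge, it is a tree edge, and induction applies to the subtree below it.

Assume now that there are no loops or bridges. There is then a tree edge, and hence a two-edge cut. Let $\partial(U)$ be the number of edges leaving a vertex set $U$. Choose a minimal nonempty $U$ that avoids the root and has $\partial(U)=2$.

No tree edge lies inside $U$. If one did, we could separate its endpoints by a set $U'$ that avoids the root and has $\partial(U')=2$. Then
$$\partial(U\cap U')\le\partial(U)+\partial(U')-\partial(U\cup U')\le2,$$
contrary to minimality.

Every vertex of $U$ thus has its parent edge leaving $U$. Each also has degree at least three. So $U=\{v,v'\}$, all children of $v$ and $v'$ are leaves, and $\pi$ matches the children of $v$ with those of $v'$, necessarily in reverse order. Two of these edges and the tree path give three internally disjoint paths, so $v$ and $v'$ have the same type.

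Replace $v$ and $v'$ by two leaves paired with each other. This gives an admissible pairing of a smaller word, which by induction reflects some mirror pair. That pair contains either neither new leaf, or both in mirror positions. In both cases, restoring $v$ and $v'$ gives a member of $\mathcal D(\pi)$. ∎

## Appendix B: Proof of Lemma 2

We use Pisier's inequality [20]. For a smooth map $F$ into a finite-dimensional normed space, an independent copy $G'$ of $G$, and $p\ge1$,
$$\mathbb E\|F(G)-\mathbb EF(G)\|^p\le(\pi/2)^p\,\mathbb E\|DF(G)[G']\|^p. \tag{B1}$$
We also use the standard net bound for a centered Gaussian $n\times n$ matrix $Z$. If $\mathbb E|\langle u,Zu\rangle|^2\le L^2/n$ for all unit vectors $u$, then $\mathbb E\|Z\|_\infty^p\le C_pL^p$.

Conjugation by a local unitary preserves both products and the law of $G$. Hence $\mathbb EX$ and $\mathbb E\chi(X)$ are scalar matrices.

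(a) Let $L(X)$ be the operator norm of the derivative of $G\mapsto X$, with Hilbert–Schmidt norms on both sides. Since $\Gamma$ is an isometry for that norm,
$$L(X\cdot_1Y)\le\|X\|_\infty L(Y)+\|Y\|_\infty L(X),$$
$$L(X\cdot_2Y)\le\|X^\Gamma\|_\infty L(Y)+\|Y^\Gamma\|_\infty L(X).$$
By Eq. (B1), the net bound and Lemma 1, bounded moments of $L(X)$ imply bounded moments of $\|X\|_\infty$ and $\|X^\Gamma\|_\infty$. Induction from $L(G)=1$ bounds all three quantities for every $x\in\mathcal A$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\tau_n(X)\le n^{-2}\,\mathbb EL(X)^2\to0$.

(b) In an eigenbasis of $X$, the derivative $D\chi(X)$ multiplies matrix entries by divided differences of $\chi$. Therefore $L(\chi(X))\le\operatorname{Lip}(\chi)L(X)$. Apply Eq. (B1) to $\chi(X)$ with the norm
$$\sup|\langle u\otimes v,Z\,u'\otimes v'\rangle|,$$
where all four vectors are unit vectors. A net of size $e^{C(n_1+n_2)}$ suffices for this norm. The expected deviation is thus $O(\sqrt{(n_1+n_2)/n})$, which tends to zero. Finally, $\mathbb E\,\tau_n\chi(X)\to\tau\chi(x)$ by (a).

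(c) Let $P$ be the spectral projection of $X$ for the support of $\chi$. Choose a smooth Lipschitz $\tilde\chi\ge0$ that equals one on this support and vanishes on the spectrum of $x$. By (b),
$$\eta_n:=\max_{\sigma\in\mathrm{Sep}}\operatorname{tr}(P\sigma)\le\max_{\sigma\in\mathrm{Sep}}\operatorname{tr}(\tilde\chi(X)\sigma)\to0.$$
For a unit vector $u=\sum_js_j\,e_j\otimes f_j$ in Schmidt form, put $H=(|u\rangle\langle u|)^\Gamma$. Its square,
$$H^2=\sum_{j,k}s_j^2s_k^2\,|e_j\rangle\langle e_j|\otimes|\bar f_k\rangle\langle\bar f_k|,$$
is a product state. The map $D\chi(X)$ is self-adjoint and annihilates the block $(1-P)H(1-P)$. Consequently
$$\|D\chi(X)[H]\|_{\mathrm{HS}}^2\le2\operatorname{Lip}(\chi)^2\operatorname{tr}(PH^2)\le2\operatorname{Lip}(\chi)^2\eta_n.$$
Take $F(G)=\chi(X)^\Gamma$. Given $G$, the variable $\langle u,DF(G)[G']u\rangle$ then has variance at most $CL(X)^2\eta_n/n$. Equation (B1) and the net bound give
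$$\mathbb E\|F-\mathbb EF\|_\infty\le C\,\mathbb E\big[L(X)\sqrt{\eta_n}\big]\to0.$$
The scalar $\mathbb EF$ tends to $\tau\chi(x)=0$. This proves the first assertion. The second follows by exchanging the types, since $G^\Gamma$ is also a GUE matrix. ∎

## Appendix C: The function $A$

Put $\sigma_\lambda=(S-\lambda)_+/m_1$. It has mean one, and $\tau(S\sigma_\lambda)=b$ with $b$ as in Eq. (6). If $\sigma\ge0$ has the same two moments, then
$$\tau(\sigma\sigma_\lambda)\ge\frac{\tau(\sigma(S-\lambda))}{m_1}=\frac{b-\lambda}{m_1}=\|\sigma_\lambda\|^2 .$$
Thus $\|\sigma\|\ge\|\sigma_\lambda\|$, so $\sigma_\lambda$ is the minimizer in Eq. (5). The parameter $b$ is continuous in $\lambda$, with limits $1/2$ and $2$ at the endpoints. This proves Eq. (6).

With $\lambda=2\cos\theta$ and $m_0=(\theta-\sin\theta\cos\theta)/\pi$, direct integration gives
$$m_1=\frac{4\sin^3\theta}{3\pi}-\lambda m_0,\qquad m_2=\frac{4\theta-\sin4\theta}{4\pi}-\frac{8\lambda\sin^3\theta}{3\pi}+\lambda^2m_0.$$
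At $\lambda=-0.85$ one finds $(b,A)\approx(0.8613,\,0.1895)$. At $\lambda=1$ one finds $(b,A)\approx(1.5791,\,1.9314)$.

Finally, let $\lambda=-2+\delta$ and $N=(\lambda-S)_+$, so that $m_1\sigma_\lambda=S-\lambda+N$. The semicircle density at $-2+t$ is asymptotic to $\sqrt t/\pi$. Hence $\tau(N)$ and $\tau(SN)$ are $O(\delta^{5/2})$, while $\tau(N^2)\sim16\delta^{7/2}/(105\pi)$. It follows that
$$m_1\to2,\qquad b=\tfrac12+\tfrac\delta4+O(\delta^2),\qquad A(b)^2=\frac{\tau(N^2)-\tau(N)^2-\tau(SN)^2}{m_1^2}\sim\frac{4\delta^{7/2}}{105\pi},$$
which is Eq. (21).
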